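# ACTIVATION COUNTS DETERMINE THE MAXIMAL RANK OF THE EMPIRICAL NTK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neurons that are always active or always inactive on a data set lower the rank of the empirical neural tangent kernel (NTK) of a ReLU network. The known bound on this effect counts a group of data-dependent symmetries, and holds for almost every parameter of a "roughly monotonic" architecture. We determine the best possible bound. It is an explicit function of the numbers of always-active and switching neurons in each layer and of the affine dimension of the data. It (1) holds for every architecture and every parameter, (2) is attained on an open set of parameters for every nondegenerate choice of these numbers, and (3) is an equality at almost every parameter whenever the data satisfy a combinatorial crossing condition. In particular, at almost every parameter it gives the exact functional dimension on all small balls around every input. The earlier bound turns out never to be attained once a single neuron has fixed activation status.

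## 1 INTRODUCTION

The neural tangent kernel (Jacot et al., 2018) describes how the outputs of a network respond to small changes in its parameters. At finite width, the rank of its Gram matrix on a batch is the *batch functional dimension* (Grigsby et al., 2022). The paper *Empirical NTK tracks task complexity*, cited below as [ENTK], observes that this rank is often low in deep ReLU networks, and proposes neurons of fixed activation status as a cause.

Its main theorem concerns *roughly monotonic* architectures: those with $n_\ell\le n_{\ell-1}+1$ for all $\ell$, or $n_{\ell-1}\le n_\ell+1$ for all $\ell$. Suppose that $q_\ell$ of the $n_\ell$ neurons in hidden layer $\ell$ are always-active or always-inactive on the data. Then, at almost every parameter in $\mathbb R^D$, the rank is at most

$$B_0:=D-\sum_{\ell=1}^{d-1}(n_\ell-q_\ell)-\sum_{\ell=1}^{d-1}q_\ell^2. \tag{1}$$

This leaves three questions:

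(1) What holds for other architectures, including those used in the experiments of [ENTK]?

(2) How large can the rank actually be, given the numbers of fixed neurons?

(3) When do these numbers determine the rank?

We settle the first two and give a sufficient condition for the third.

- *One formula bounds the rank for all architectures and parameters.* Always-inactive neurons contribute nothing. Always-active neurons form a linear channel whose usable width is limited by the rest of the network. Layers consisting of one switching neuron can cause a further loss, which we compute exactly. See Theorem 1(i).

- *The formula is optimal.* It is attained for every nondegenerate choice of neuron counts, on every bounded domain with interior. See Theorem 1(ii).

- *On sufficiently rich data, the formula is the rank.* This holds outside one null set of parameters that does not depend on the data. See Theorem 2.

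## 2 RELATED WORK

**Functional dimension without fixed neurons:** Grigsby et al. (2022) introduced functional dimension, and found that it stops growing with depth along a chain of width-one layers. Grigsby et al. (2023) showed that the scaling bound $D-\sum_{\ell=1}^{d-1}n_\ell$ is attained when no layer is narrower than the input. Grillo & Montúfar (2026) extended this to all input and hidden widths at least two. Theorem 1 recovers their dimension count, though not their stronger conclusion of global identifiability. Bona-Pellissier et al. (2024), Alexandr & Montúfar (2025) and Finkel et al. (2026) study how the rank depends on activation patterns. The last two works give exact dimensions for classes of shallow networks without biases.

**Fixed neurons:** Serra et al. (2020) use stable neurons for lossless compression. The group action behind (1) follows Zhao et al. (2023). The closest exact results are those of Gegenfurtner et al. (2026). They compute generic fiber dimensions for one hidden layer containing linear neurons, and describe the generic fibers of bottleneck networks with two hidden layers. The bias directions in our Appendix A.2 extend their translations of hidden hyperplanes. When every neuron is linear, the dimension is that of a determinantal variety (see Trager et al., 2020). We know of no earlier sharp bound for mixtures of linear and switching neurons at arbitrary depth.

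**Techniques:** Lemma B.1 is an infinitesimal form of the uniqueness of minimal realizations of time-varying linear systems (Dewilde & van der Veen, 1998). Our extremal networks compose sawtooth maps, as in Montúfar et al. (2014) and Telgarsky (2016), and carry a signal through linear neurons, as in Daubechies et al. (2019). Our crossing condition adapts the intersection conditions of Rolnick & Kording (2020), Grigsby et al. (2023) and Grillo & Montúfar (2026). The transversality step in Appendix C is of the kind developed by Masden (2022). We prove all the versions we need.

## 3 BACKGROUND AND NOTATION

### 3.1 ReLU networks and activation profiles

A network of architecture $(n_0,\dots,n_{d-1}|n_d)$ has parameter $\theta=(W^\ell,b^\ell)_{\ell=1}^d\in\mathbb R^D$, where $D=\sum_\ell n_\ell(n_{\ell-1}+1)$. Writing $\sigma$ for the componentwise ReLU, it computes

$$y_0=x,\qquad z_\ell=W^\ell y_{\ell-1}+b^\ell,\qquad y_\ell=\sigma(z_\ell)\ \ (\ell<d),\qquad F_\theta=z_d.$$

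Let $X\subseteq\mathbb R^{n_0}$ be nonempty. A hidden neuron is *always-active* if its pre-activation is positive throughout $X$, *always-inactive* if it is negative throughout $X$, and *switching* otherwise.

**Definition 3.1.** *The* profile *of $\theta$ on $X$ is the pair of sequences $(r,a)$, where $r_\ell$ and $a_\ell$ count the switching and always-active neurons in hidden layer $\ell$, and*

$$r_0=\dim\operatorname{aff}X,\qquad r_d=n_d,\qquad a_0=a_d=0.$$

*It is* degenerate *if $r_\ell+a_\ell=0$ for some $\ell$.*

Following [ENTK], we also use *mixed networks*. One of type $(r,a)$ has $r_0$ inputs, $r_d$ outputs, and $r_\ell$ ReLU neurons followed by $a_\ell$ linear neurons in hidden layer $\ell$. Its ReLU neurons need not switch.

### 3.2 Batch functional dimension

An input is *regular* if no ReLU neuron has pre-activation zero there. For a finite set $Z$ of regular inputs, the evaluation map $E_Z(\theta)=(F_\theta(x))_{x\in Z}$ is polynomial near $\theta$. The empirical NTK $(\mathbf JE_Z)(\mathbf JE_Z)^T$ has the same rank as the Jacobian $\mathbf JE_Z$. We put

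$$\operatorname{fdim}(\theta,X):=\max\{\operatorname{rk}\mathbf JE_Z(\theta): Z\subseteq X\text{ finite and regular}\}.$$

We will often use that small perturbations of $\theta$ preserve all activation signs on such a $Z$ and cannot lower the rank.

Suppose $\theta$ has profile $(r,a)$ on $X$. Delete the always-inactive neurons, make the always-active ones linear, and restrict the first layer to $\operatorname{aff}X$. This defines a linear surjection onto the parameter space of mixed networks of type $(r,a)$, and $E_Z$ factors through it near $\theta$. So the resulting mixed network has the same functional dimension on $X$. For a degenerate profile this network computes a constant, and the rank on any nonempty regular batch is $n_d$.

## 4 ACTIVATION PROFILES AND FUNCTIONAL DIMENSION

### 4.1 Effective widths and blocked gates

Fix a nondegenerate profile. The linear neurons of a layer cannot carry more than the previous layer supplies or the next layer reads.

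**Definition 4.1.** *Let $\rho$ be the greatest sequence of nonnegative integers with $\rho_0=\rho_d=0$ and*

$$\rho_\ell\le\min\{a_\ell,\ r_{\ell-1}+\rho_{\ell-1},\ r_{\ell+1}+\rho_{\ell+1}\}\qquad(0<\ell<d). \tag{2}$$

*The* effective widths *are $w_\ell:=r_\ell+\rho_\ell$.*

A greatest solution exists because the solutions are closed under pointwise maximum. It is found by starting from $a$ and repeatedly lowering an entry to a bound that it violates. Since $\min(a_\ell,1)$ is a solution, $\rho_\ell\ge1$ exactly when $a_\ell\ge1$.

Call a hidden layer a *gate* if $(r_\ell,a_\ell)=(1,0)$. A gate clips one end of the range of a scalar signal. A range has only two ends, but other layers can create new ones by folding the signal. The next definition keeps track of this.

**Definition 4.2.** *Put $t_\ell=r_\ell$ if $a_\ell\ge1$, and $t_\ell=r_\ell-1$ if $a_\ell=0$. Set $c_0=2$ and, for $0<\ell<d$,*

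$$c_\ell=\begin{cases}\max(c_{\ell-1}-1,\,0)&\text{if layer $\ell$ is a gate},\\ \min(c_{\ell-1}+t_\ell,\,2)&\text{otherwise.}\end{cases}$$

*A gate $\ell$ is* blocked *if $c_{\ell-1}=0$. Let $\kappa$ be the number of blocked gates.*

In particular, $\kappa=0$ unless there are at least three gates. Our bound is

$$B(r,a):=\Phi-\kappa,\qquad\text{where}\quad \Phi:=n_d+\sum_{\ell=1}^{d}w_{\ell-1}w_\ell-\sum_{\ell=1}^{d-1}\rho_\ell^2. \tag{3}$$

For degenerate profiles we set $B(r,a):=n_d$.

### 4.2 The profile determines the maximal rank

**Theorem 1.** *Fix any architecture $(n_0,\dots,n_{d-1}|n_d)$.*

*(i) If a parameter $\theta$ has profile $(r,a)$ on a set $X$, then $\operatorname{fdim}(\theta,X)\le B(r,a)$.*

*(ii) Let $X$ be bounded, and suppose its closure has nonempty interior in $\operatorname{aff}X$. Let $(r,a)$ be any nondegenerate profile with $r_0=\dim\operatorname{aff}X$ and $r_\ell+a_\ell\le n_\ell$ for all $\ell$. Then there are a finite batch $Z\subseteq X$ and a nonempty open set of parameters $\theta$ that have profile $(r,a)$ on both $X$ and $Z$ and satisfy*

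$$\operatorname{fdim}(\theta,Z)=\operatorname{fdim}(\theta,X)=B(r,a).$$

We prove (i) in Appendix A by passing to the effective widths and exhibiting null directions of the Jacobian. We prove (ii) in Appendix B. There we replace the linear neurons by skip connections, and construct a skip network whose Jacobian has only $\kappa$ null directions beyond rescaling. The construction needs at most one linear neuron per layer, so it is compatible with every profile.

### 4.3 Crossings force equality at almost every parameter

Let $X$ affinely span $\mathbb R^{n_0}$, and let $\theta$ have a nondegenerate profile on $X$. A *pattern* declares each switching neuron on or off. It is *sampled* if the regular points of $X$ having that pattern affinely span $\mathbb R^{n_0}$. Hidden layer $\ell$ is *silent* in a pattern if $a_\ell=0$ and all its switching neurons are off.

A *wall* of a switching neuron $v$ is a pair of sampled patterns that differ only at $v$ and have no silent layer after that of $v$. The *prefix* of the wall is their common restriction to the layers before that of $v$.

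**Definition 4.3.** *The pair $(\theta,X)$ satisfies the* crossing condition *if every switching neuron $v$ has a nonempty finite sequence of walls such that:*

*(i) consecutive prefixes differ at exactly one neuron $u$, and have no silent layer before that of $u$;*

*(ii) every switching neuron in a layer before that of $v$ occurs as such a $u$.*

Informally, one can walk along the bent hyperplane of $v$ and cross each earlier bent hyperplane that meets the data.

**Theorem 2.** *For every architecture, almost every parameter $\theta$ has the following properties. In each, $(r,a)$ denotes the profile of $\theta$ on $X$.*

*(i) For every $X$ satisfying the crossing condition, $\operatorname{fdim}(\theta,X)=B(r,a)$.*

*(ii) For every $x_0\in\mathbb R^{n_0}$ and every sufficiently small open ball $X$ centered at $x_0$, $\operatorname{fdim}(\theta,X)=B(r,a)$.*

The proof is in Appendix C.

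## 5 COMPARISON AND EXAMPLES

Let $q_\ell=n_\ell-r_\ell$ for hidden layers, and $q_0=q_d=0$.

**Corollary 5.1.** *For data of a given affine dimension $r_0\ge1$, the best rank bound in terms of the numbers $q_\ell$ alone is $B(r,q)$. If the architecture is roughly monotonic and some $q_\ell$ is positive, then $B(r,a)<B_0$ for every $a\le q$.*

*Proof.* The bound $B(r,q)$ is valid by Lemma A.1 and Proposition A.2. It is attained by Theorem 1(ii).

For the second claim, rewrite (1) as

$$B_0=n_d+\sum_{\ell=1}^d n_{\ell-1}n_\ell-\sum_{\ell=1}^{d-1}q_\ell(q_\ell-1).$$

Assume $n_\ell\le n_{\ell-1}+1$ for all $\ell$. The other case follows by reversing the order of the layers in the sums. Since $q_\ell(q_\ell-1)\le n_{\ell-1}n_\ell$, we have $B_0>n_d$, which covers degenerate profiles. Otherwise put $e_\ell=n_\ell-w_\ell\ge0$. From $n_{\ell-1}n_\ell-w_{\ell-1}w_\ell=e_\ell n_{\ell-1}+e_{\ell-1}w_\ell$ we obtain

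$$B_0-\Phi\ \ge\ \sum_{\ell=1}^{d-1}\Big[e_\ell\big((n_{\ell-1}+1-q_\ell)+(w_{\ell+1}-\rho_\ell)\big)+\rho_\ell\Big].$$

Every summand is nonnegative. If $q_\ell>0$, then either $\rho_\ell>0$, or both $e_\ell$ and $w_{\ell+1}-\rho_\ell$ are positive. So that summand is positive. ∎

**The architecture of the univariate experiments in [ENTK].** The architecture $(1,10,10,10,10|1)$ has $D=361$ and is not roughly monotonic. Formula (1) cannot be extended to it, since it gives $-39$ when all neurons are fixed. Suppose each hidden layer has two switching, four always-active and four always-inactive neurons. Then $w=(1,3,5,5,3,1)$, and the maximal rank is exactly $1+61-20=42$.

**No switching neurons.** Here every hidden $\rho_\ell$ equals $p=\min(r_0,n_d,a_1,\dots,a_{d-1})$. Thus $B=n_d+p(r_0+n_d-p)$, the dimension of the set of affine maps of rank at most $p$.

**A blocked gate.** Take scalar input and output, and hidden layers with $(r_\ell,a_\ell)=(1,0),(1,0),(1,1),(1,0),(1,0)$. Then $\Phi=8$, but the last gate is blocked, so the maximal rank is $7$.

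## 6 CONCLUSIONS

Formula (3) is the largest rank that the empirical NTK can have at a given activation profile, for any depth and any widths. A particular network may have smaller rank on a particular batch. Any explanation of that remaining gap must use more than neuron counts, and at almost every parameter such a gap implies that the crossing condition fails.

## REFERENCES

[ENTK] *Empirical NTK tracks task complexity.* Manuscript.

Y. Alexandr and G. Montúfar. Constraining the outputs of ReLU neural networks. arXiv:2508.03867, 2025.

J. Bona-Pellissier, F. Malgouyres and F. Bachoc. Geometry-induced regularization in deep ReLU neural networks. arXiv:2402.08269, 2024.

I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. arXiv:1905.02199, 2019.

P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations.* Kluwer, 1998.

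B. Finkel, Y. Fu and C. Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.

J. M. Gegenfurtner, M. Grillo and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

J. E. Grigsby, K. Lindsey, R. Meyerhoff and C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.

J. E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. Preprint, 2022.

G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.

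D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.

T. Serra, A. Kumar and S. Ramalingam. Lossless compression of deep neural networks. CPAIOR, 2020.

M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. ICLR, 2020.

B. Zhao, I. Ganev, R. Walters, R. Yu and N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. ICLR, 2023.

## A THE UPPER BOUND

### A.1 Reduction to the effective widths

Let $\mathcal M(r,a)$ be the largest Jacobian rank of any mixed network of type $(r,a)$ on any regular batch.

**Lemma A.1.** *$\mathcal M(r,a)$ is nondecreasing in $a$. For nondegenerate profiles, $\mathcal M(r,a)=\mathcal M(r,\rho)$.*

*Proof.* Monotonicity follows by adding linear neurons with zero weights.

Suppose $a_\ell>r_{\ell-1}+a_{\ell-1}$. Replace the linear neurons of layer $\ell$ by a copy of $y_{\ell-1}$, and absorb their old affine map into layer $\ell+1$. Suppose instead that $a_\ell>r_{\ell+1}+a_{\ell+1}$. Layer $\ell+1$ reads the vector $u$ of these neurons only through a product $Cu$. Replace them by linear neurons computing $Cu$, with identity outgoing weights.

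Each replacement is a polynomial map of parameters that preserves the output and all ReLU pre-activations. By the chain rule it cannot lower the Jacobian rank. It also preserves $a\ge\rho$. The process ends at a solution of (2), which must therefore be $\rho$. ∎

### A.2 Null directions

By Section 3.2, Theorem 1(i) follows from the next statement.

**Proposition A.2.** *For every nondegenerate profile, $\mathcal M(r,a)\le\Phi-\kappa$.*

Replacing $a$ by $\rho$ changes neither $\Phi$ nor $\kappa$. By Lemma A.1, we may therefore fix a mixed network of type $(r,\rho)$ and a nonempty regular batch $Z$. After a perturbation, all weights are nonzero, and the $\rho_\ell\le w_{\ell-1}$ rows of $W^\ell$ belonging to linear neurons are independent.

**Lemma A.3.** *There are $\kappa$ distinct hidden layers $j$, each with a vector $\xi_j\in\ker\mathbf JE_Z$ that changes only $b^j$ and $b^{j+1}$, and whose $b^j$-component is nonzero and supported on ReLU neurons.*

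*Proof.* **Step 1: the layers around blocked gates.** Every blocked gate lies in a maximal run of consecutive hidden layers with $c_\ell\le1$. We treat each such run separately. Its first layer $p$ is a gate with $c_{p-1}=2$. Let $p'$ be its last blocked gate.

Between consecutive gates of $[p,p']$, the numbers $t_\ell$ sum to at most one. So all layers between these gates have $r_\ell=0$, except for at most one layer with $t_\ell=1$, which we call a *fold*. Applying (2) inward from the two gates shows that the layers with $r_\ell=0$ have width one. A fold thus lies between two layers of width one, and has $(r_\ell,\rho_\ell)=(1,1)$ or $(2,0)$.

Suppose $[p,p']$ contains $g$ gates, $f$ folds and $\kappa'$ blocked gates. Then $0=c_{p'}=2-(g-\kappa')+f$, so

$$\kappa'=g-f-2.$$

Define scalar signals as follows. Let $s_{p-1}=z_p$. For $j\in[p,p']$, let $s_j=y_j$ if $w_j=1$, and $s_j=z_{j+1}$ if $j$ is a fold. Then $s_j=P_j(s_{j-1})$ for a piecewise affine function $P_j$, which is monotone unless $j$ is a fold.

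For a fold, $P_j$ has at most three pieces. If it has three, either one slope is zero or the slopes are $m,\ m+m',\ m'$. In all cases the slope changes sign at most once, so $P_j$ is quasiconvex or quasiconcave.

**Step 2: counting idle layers.** Say that layer $j$ is *silent at $x$* if $\rho_j=0$ and all its neurons are inactive at $x$. This depends only on $s_{j-1}(x)$. Moreover, $s_j$ has the same value at all points where $j$ is silent.

Call a layer $i\in[p,j]$ *idle at stage $j$* if both of the following hold:

- it is a gate, or it is silent at some point of $Z$;
- at every point of $Z$ where it is silent, some layer in $(i,j]$ is also silent.

Let $\iota_j$ count these layers. A layer that is idle stays idle at later stages.

Call an extreme (the maximum or the minimum) of $s_j$ on $Z$ *marked* if it is attained at a point where some layer of $[p,j]$ is silent. Let $e_j\le2$ count the marked extremes. Initially $\iota_{p-1}=e_{p-1}=0$. If $P_j$ is monotone, it matches the two extremes of $s_{j-1}$ with those of $s_j$ and preserves marks, so $\iota+e$ does not decrease.

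*At a fold, $\iota+e$ drops by at most one.* By quasiconvexity or quasiconcavity, one extreme of $s_j$ is the image of an extreme of $s_{j-1}$. So $e_{j-1}=2$ implies $e_j\ge1$.

*At a gate $j$, $\iota+e$ rises by at least one.* If the gate is silent nowhere on $Z$, it is itself idle. Otherwise it is silent at all points attaining one of the extremes of $s_{j-1}$. If that extreme was unmarked, it becomes marked. If it was marked by a point $x$, let $i$ be the last layer of $[p,j-1]$ that is silent at $x$. Then $i$ was not idle at stage $j-1$. All points where $i$ is silent share the value of $s_i$, and hence of $s_{j-1}$. So $j$ is silent at all of them, and $i$ becomes idle.

Summing these changes gives $\iota_{p'}\ge g-f-2=\kappa'$.

**Step 3: one null direction per idle layer.** Let $j$ be idle at stage $p'$. If $j$ is a gate, define $\xi_j$ by $\delta b^j=1$ and $\delta b^{j+1}=-W^{j+1}$.

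If $j$ is a fold, it is silent somewhere. So it has two ReLU neurons, and the half-lines of values of $s_{j-1}$ on which they are active are nested or disjoint. If they are nested, let $A$ consist of one neuron with the larger half-line. If they are disjoint, let $A$ consist of both neurons. Exactly one neuron of $A$ is active wherever $j$ is not silent. Define $\xi_j$ by $\delta b^j_i=1/W^{j+1}_{1i}$ for $i\in A$ and $\delta b^{j+1}=-1$.

In both cases, $\delta z_{j+1}=0$ at the points of $Z$ where $j$ is not silent. At the other points a later layer is silent, and its output has zero variation. Hence $\xi_j\in\ker\mathbf JE_Z$. ∎

*Proof of Proposition A.2.* For each hidden layer, let $M_\ell$ be block diagonal, with a diagonal block on the ReLU neurons and an arbitrary block on the linear neurons. Let $\mu_\ell$ be a vector supported on the linear neurons. Set both to zero for $\ell=0,d$, and consider

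$$\delta W^\ell=M_\ell W^\ell-W^\ell M_{\ell-1},\qquad \delta b^\ell=M_\ell b^\ell+\mu_\ell-W^\ell\mu_{\ell-1}. \tag{4}$$

By induction, $\delta z_\ell=M_\ell z_\ell+\mu_\ell$ and $\delta y_\ell=M_\ell y_\ell+\mu_\ell$ on $Z$. So (4) lies in $\ker\mathbf JE_Z$.

Suppose the sum of (4) and a linear combination of the $\xi_j$ vanishes. If $M_{\ell-1}=0$, then $M_\ell W^\ell=0$, and our assumptions on the rows of $W^\ell$ give $M_\ell=0$. So all $M_\ell$ vanish. Suppose $\ell$ is the first layer at which $\mu_\ell$ or the coefficient of $\xi_\ell$ is nonzero. These two contribute to disjoint coordinates of $\delta b^\ell$, so $\delta b^\ell\neq0$, a contradiction.

The kernel therefore has dimension at least $\sum_{\ell=1}^{d-1}(r_\ell+\rho_\ell^2+\rho_\ell)+\kappa$. Subtracting this from the parameter count $\sum_{\ell=1}^dw_\ell(w_{\ell-1}+1)$ leaves $\Phi-\kappa$. ∎

## B ATTAINING THE BOUND

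Fix a nondegenerate profile, and put $N=\sum_{\ell=1}^{d-1}r_\ell$.

### B.1 Linear neurons as skip connections

From now on, for hidden $\ell$, the symbol $z_\ell$ denotes only the ReLU pre-activations of layer $\ell$. Put $h_\ell=\sigma(z_\ell)$ and $h_0=x$. Let $\lambda(\ell)$ be the largest $j\le\ell$ with $a_j=0$. The *features at layer $\ell$* are the constant $1$ and the coordinates of $h_{\lambda(\ell)},\dots,h_\ell$. Their number $k_\ell$ is $k_{\ell-1}+r_\ell$ if $a_\ell\ge1$, and $1+r_\ell$ otherwise.

The *skip network* has parameter $\omega=(T,\gamma)$ and computes

$$z_\ell=\gamma_\ell+\sum_{j=\lambda(\ell-1)}^{\ell-1}T_{\ell j}h_j\qquad(1\le\ell\le d).$$

We set all other blocks $T_{\ell j}$ to zero. It has $D^*=\sum_{\ell=1}^dr_\ell k_{\ell-1}$ parameters. Eliminating the linear neurons of a mixed network of type $(r,a)$ gives a polynomial map $\Psi:\theta\mapsto\omega$ that preserves every $z_\ell$.

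**Lemma B.1.** *Outside a proper algebraic set of mixed parameters, $\operatorname{rk}d\Psi\ge\Phi+N$. At such a parameter $\theta$, if the Jacobian of the skip network at $\Psi(\theta)$ on a regular batch $Z$ has nullity at most $N+m$, then $\operatorname{rk}\mathbf JE_Z(\theta)\ge\Phi-m$.*

*Proof.* The second claim follows from the first by the chain rule. For the first, it suffices to find one parameter with this rank. Padding with zeros, we may assume $a=\rho$.

Treat the $h_j$ as independent variables. Let $G_\ell$ be the matrix of coefficients of $(h_{\ell-1},\dots,h_0)$ in the linear neurons of layer $\ell$. Let $O_\ell$ be the matrix with which those neurons enter $(z_{\ell+1},\dots,z_d)$. Put $\hat G_\ell=\operatorname{diag}(I_{r_\ell},G_\ell)$ and $\hat O_\ell=\operatorname{diag}(I_{r_\ell},O_\ell)$, where $G_0$ and $O_d$ are empty. Then

$$G_\ell=(\text{linear rows of }W^\ell)\,\hat G_{\ell-1},\qquad O_\ell=\hat O_{\ell+1}\,(\text{linear columns of }W^{\ell+1}).$$

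Since $\rho_\ell\le w_{\ell\pm1}$, induction shows that for generic weights every $G_\ell$ has full row rank and every $O_\ell$ has full column rank. Also

$$(T_{ij})_{i>\ell>j}=O_\ell G_\ell,\qquad (T_{ij})_{i\ge\ell>j}=\hat O_\ell W^\ell\hat G_{\ell-1}. \tag{5}$$

Fix right inverses $G_\ell^+$. To a weight variation with $\delta T=0$, associate the $\rho_\ell\times\rho_\ell$ matrices $\delta G_\ell\,G_\ell^+$. Suppose they all vanish. Multiplying $\delta O_\ell G_\ell+O_\ell\delta G_\ell=0$ by $G_\ell^+$ gives $\delta O_\ell=0$, and hence $\delta G_\ell=0$. The second identity in (5) then gives $\delta W^\ell=0$ for all $\ell$.

So the differential of the map from weights to $T$ has nullity at most $\sum\rho_\ell^2$. The biases of the ReLU and output neurons move $\gamma$ freely without moving $T$, which adds $N+n_d$ to the rank. ∎

### B.2 A skip network with few null directions

Let $Q\subset\mathbb R^{r_0}$ be an open ball. We identify functions on $Q$ that agree almost everywhere. We will choose the hidden layers one at a time, together with scalar functions $f_0(x)=x_1,f_1,\dots,f_{d-1}$, subject to the following rule.

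$(*)$ Each pre-activation in layer $\ell$ has the form $\pm(f_{\ell-1}-\tau)$. The function $f_\ell$ is a linear combination of $1$, the coordinates of $h_\ell$ and, if $a_\ell\ge1$, the function $f_{\ell-1}$.

Thus $f_\ell$ is a scalar output of the skip network truncated after layer $\ell$. We use the following notation.

- $\mathcal T_\ell$ is the span of the partial derivatives of $f_\ell$ with respect to all parameters of this truncated network.
- $V_\ell\subseteq\mathcal T_\ell$ is the span of the features at layer $\ell$.
- $I_\ell$ is the closure of $f_\ell(Q)$, and $\kappa_\ell$ counts the blocked gates up to layer $\ell$.
- An *$\ell$-cell* is a nonempty subset of $Q$ defined by prescribing a nonzero sign for each pre-activation up to layer $\ell$. Cells are open and convex, and every element of $\mathcal T_\ell$ is affine on each of them.
- An $\ell$-cell *crosses* a value $\tau$ if $f_\ell$ is nonconstant on it and takes the value $\tau$ there.

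**Proposition B.2.** *The layers can be chosen, subject to $(*)$, so that the following hold for $0\le\ell<d$.*

*(a) The interval $I_\ell$ has positive length, the $\ell$-cells cover almost all of $Q$, and every neuron up to layer $\ell$ has pre-activations of both signs on $Q$.*

*(b) For some value $\tau$, the $k_\ell$ features are linearly independent on the union of the $\ell$-cells crossing $\tau$.*

*(c) For each endpoint $e$ of $I_\ell$, every element of $\mathcal T_\ell$ is almost everywhere constant on $\{f_\ell=e\}$. This set is null for at least $c_\ell$ of the two endpoints.*

*(d) $\dim\mathcal T_\ell\ge k_\ell+\sum_{j=1}^\ell r_j(k_{j-1}-1)-\kappa_\ell$.*

*Proof.* For $\ell=0$ the only cell is $Q$, and $\mathcal T_0=V_0$ consists of the affine functions, so all four claims hold. Assume them for $\ell-1$, and write $f$, $I=[\alpha,\beta]$, $V$, $\mathcal T$, $k$ for the objects at that layer. We are free to replace $f$ by $-f$.

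There are finitely many cells, their union is dense, and $f$ maps each to a point or an open interval. So, apart from finitely many *exceptional* values, every value in $I$ is crossed by a cell and has a null level set. By (b), we can choose an open interval $J\subset I$ without exceptional values and a union $U$ of cells, each crossing every value in $J$, such that the features are independent on $U$.

We will take $f_\ell=P(f)$, with a nonzero coefficient on each new neuron. Let $\chi_i$ be the indicator that the $i$th new neuron is active. Put $V^\circ=V$ if $a_\ell\ge1$, and let $V^\circ$ be the constants otherwise. Then

$$\mathcal T_\ell=P'(f)\,\mathcal T+\sum_{i=1}^{r_\ell}\chi_iV+V^\circ. \tag{6}$$

Indeed, an earlier hidden parameter for which $f$ has derivative $\varphi$ contributes $P'(f)\varphi$. The incoming parameters of neuron $i$ contribute $\chi_iV$. The output parameters contribute $V^\circ$ and the functions $h_{\ell,i}\in\chi_iV$. Finally, $P'(f)V$ lies in the sum of the last two terms of (6).

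**Case 1: $r_\ell=0$.** Take $f_\ell=f$. Nothing changes.

**Case 2: layer $\ell$ is a gate.** Arrange that $\{f=\alpha\}$ is null if either endpoint has a null level set. By (c), it is then null unless the gate is blocked. Choose a nonexceptional $\tau\in(\alpha,\beta)$ so close to $\alpha$ that $\{f>\tau\}$ meets every cell on which $f\not\equiv\alpha$. Put $f_\ell=\tau+\sigma(f-\tau)$.

Claim (a) is clear. Claim (b) holds because the two features $1,h_\ell$ are independent on any cell where $f_\ell$ is nonconstant. By (6), $\mathcal T_\ell=\chi_1\mathcal T\oplus\mathbb R$. Its elements are constant on $\{f_\ell=\tau\}$, and the level set of the other endpoint is unchanged. This gives (c).

If $\varphi\in\mathcal T$ and $\chi_1\varphi=0$, then $\varphi$ vanishes on every cell on which $f\not\equiv\alpha$. By (c), such $\varphi$ form a space of dimension at most one, which is zero unless the gate is blocked. So $\dim\mathcal T_\ell\ge\dim\mathcal T+1-(\kappa_\ell-\kappa_{\ell-1})$. Since $k_\ell=2$, this gives (d).

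**Case 3: $t:=t_\ell\ge1$.** Arrange that $\{f=\beta\}$ is null if either endpoint has a null level set. Choose $\tau_1<\dots<\tau_t$ in $J$. Let $P^0$ be the continuous piecewise affine function with these breakpoints and

$$P^0(\alpha)=1,\qquad P^0(\tau_i)=3(-1)^i,\qquad P^0(\beta)=2(-1)^{t+1}.$$

Its slopes $m_0,\dots,m_t$ alternate in sign, with $m_0<0$. Moving $\tau_1$ slightly, we may assume $m_0+m_1\ne0$.

If $a_\ell\ge1$, take $P=P^0$. This is an affine function plus a combination of the $r_\ell=t$ functions $\sigma(s-\tau_i)$. If $a_\ell=0$, use $r_\ell=t+1$ neurons and take

$$P(s)=-3+|m_0|\,\sigma(\tau_1+\varepsilon-s)+m_1\sigma(s-\tau_1)+\sum_{i=2}^t(m_i-m_{i-1})\,\sigma(s-\tau_i),$$

with $\varepsilon>0$ small. This function tends uniformly to $P^0$ as $\varepsilon\to0$. It has one additional short piece $[\tau_1,\tau_1+\varepsilon]$, of slope $m_0+m_1$.

In both cases $P$ has no zero slope, and it has $r_\ell$ distinct breakpoints in $J$, one for each neuron. This gives (a). We call the $t+1$ pieces of $I$ other than the short one *branches*.

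*Proof of (b).* Choose a value $\tau$ that $P$ takes at a nonexceptional interior point of every branch, with at least one of these points in $J$. For $P^0$, all but finitely many values near $0$ work if $t\ge2$, and values slightly above $-3$ work if $t=1$. The same $\tau$ then works for $P$ when $\varepsilon$ is small.

Suppose $\psi+\sum_i\nu_ih_{\ell,i}$, with $\psi\in V^\circ$, vanishes on all $\ell$-cells crossing $\tau$. On a branch whose chosen point lies in $J$, the sum $\sum_i\nu_ih_{\ell,i}$ equals $L(f)$ for an affine function $L$. So $\psi+L(f)\in V$ vanishes on an open subset of every cell in $U$, and therefore $\psi=-L(f)$.

The whole combination is thus $H(f)$, where $H$ is continuous and piecewise affine, and its slope jumps by $\nu_i$ at the breakpoint of neuron $i$. Each chosen point is nonexceptional, so $H$ vanishes on an open subinterval of each branch, and hence on each branch. It then also vanishes at both ends of the short piece, if there is one. So $H=0$ on $I$, all $\nu_i$ vanish, and $\psi=0$.

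*Proof of (c).* If $t\ge2$, both extremes of $P$ on $I$ are attained only at breakpoints, whose level sets under $f$ are null. If $t=1$, this holds for the minimum, while the maximum is attained only at $\beta$. By (6) and the inductive hypothesis, elements of $\mathcal T_\ell$ are constant on $\{f=\beta\}$. This set is null if $c_{\ell-1}\ge1$.

*Proof of (d).* Suppose that

$$P'(f)\varphi+\sum_{i=1}^{r_\ell}\chi_i\psi_i+\psi_0=0,$$

where $\varphi\in\mathcal T$, $\psi_i\in V$, $\psi_0\in V^\circ$ and $\psi_1=0$. Write $P'(f)=\eta_0+\sum_i\eta_i\chi_i$, with $\eta_i\ne0$ for $i\ge1$.

Let $C$ be a cell in $U$. The breakpoints cut $C$ into $r_\ell+1$ nonempty open slabs. On each slab the relation is an identity between affine functions, so that identity extends to all of $C$. Subtracting the identities of adjacent slabs gives $\eta_i\varphi+\psi_i=0$ on $C$ for each $i\ge1$.

Taking $i=1$ shows that $\varphi=0$ on $U$. Then every $\psi_i$, including $\psi_0$, vanishes on $U$ and hence everywhere. As $P'$ is nonzero, $\varphi=0$ everywhere too. Therefore

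$$\dim\mathcal T_\ell\ \ge\ \dim\mathcal T+(r_\ell-1)k+\dim V^\circ\ =\ \dim\mathcal T+(k_\ell-k)+r_\ell(k-1),$$

using $k_\ell=\dim V^\circ+r_\ell$. This gives (d). ∎

### B.3 Proof of Theorem 1(ii)

Identify $\operatorname{aff}X$ with $\mathbb R^{r_0}$, and choose $Q$ inside the closure of $X$. Apply Proposition B.2 and let all $n_d$ outputs equal $f_{d-1}$. Call the resulting skip parameter $\omega^*$.

The span of the partial derivatives of this network contains $V_{d-1}^{\,n_d}$ and all $(\varphi,\dots,\varphi)$ with $\varphi\in\mathcal T_{d-1}$. By (b) and (d), its dimension is at least

$$\dim\mathcal T_{d-1}+(n_d-1)k_{d-1}\ \ge\ D^*-N-\kappa.$$

These derivatives are affine on cells, and $X\cap Q$ is dense in $Q$. So there is a finite regular batch $Z\subseteq X\cap Q$ on which the skip Jacobian has nullity at most $N+\kappa$. Enlarge $Z$ so that it affinely spans $\operatorname{aff}X$ and every ReLU pre-activation takes both signs on it.

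By $(*)$, we have $\omega^*=\Psi(\theta^*)$ for a mixed parameter $\theta^*$ of type $(r,a)$. Namely, in each layer with $a_\ell\ge1$, let one linear neuron compute $f_{\ell-1}$ and the others zero. Then each $f_\ell$ is an affine function of the outputs of layer $\ell$.

Perturb $\theta^*$ off the algebraic set of Lemma B.1. A small perturbation preserves the signs on $Z$ and cannot increase the nullity of the skip Jacobian. The perturbed mixed network therefore has rank at least $\Phi-\kappa$ on $Z$.

Next, add a large constant to the output of every linear neuron and compensate in the biases of the following layer. This diffeomorphism of parameter space preserves the network function, and hence the rank. Since $X$ is bounded, we can make all linear neurons at least $1$ on $X$, and then regard them as ReLU neurons. Fill each layer up to width $n_\ell$ with neurons having zero weights and bias $-1$.

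The resulting ReLU network has profile $(r,a)$ on both $X$ and $Z$, and rank at least $B(r,a)$ on $Z$. Since $X$ is bounded, these properties persist in a neighborhood of its parameter. Theorem 1(i) gives equality throughout that neighborhood. ∎

## C EQUALITY AT ALMOST EVERY PARAMETER

Given an on/off assignment $s$ to the hidden neurons, replace each ReLU by the identity or by zero accordingly. Let $F^s$ and $z_v^s$ be the resulting output and pre-activation of neuron $v$. Both are affine in $x$. Let $g_v^s\in\mathbb R^{n_d}$ be the coefficient with which the output of $v$ enters $F^s$. A pattern determines such an assignment, with each fixed neuron keeping its status. A silent layer is then one whose neurons are all off.

Almost every $\theta$ satisfies the following for all of the finitely many choices involved.

(G1) $z_v^s\not\equiv0$.

(G2) $g_v^s\ne0$ if no layer after that of $v$ is silent.

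(G3) $z_u^s$ and $z_v^s$ are linearly independent if $u$ lies in an earlier layer than $v$ and no layer before that of $u$ is silent.

(G4) For every division of the hidden neurons into the three classes that gives a nondegenerate profile with $r_0=n_0$, the associated mixed parameter avoids the algebraic set of Lemma B.1.

For (G1), vary the bias of $v$. For (G2), a path of on neurons from $v$ to the output makes $g_v^s$ a nonzero polynomial in the weights. For (G3), a path from the input makes $z_u^s$ nonconstant for almost all weights. The bias of $v$ shifts $z_v^s$ without changing $z_u^s$, so at most one value of that bias gives a dependence.

*Proof of Theorem 2(i).* Pass to the mixed network, and then to the skip network. Let $\delta\omega$ lie in the kernel of the skip Jacobian at every regular point of $X$. Then $\delta F^s=0$ for every sampled pattern $s$. We show that $\delta\omega$ is a combination of the $N$ rescaling directions. Rescaling a neuron changes only its own incoming parameters and parameters of later layers.

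Suppose that, after subtracting rescalings, $\delta\omega$ vanishes on all layers before that of $v$. Then $\psi^s:=\delta z_v^s$ is the linear combination of earlier features whose coefficients are the variations of the incoming parameters of $v$. Like $z_v^s$, it depends only on the restriction of $s$ to the earlier layers.

Across a wall of $v$, the function $F^s$ changes by $g_v^sz_v^s$. Hence

$$\delta g_v^s\,z_v^s+g_v^s\,\psi^s=0,$$

and (G2) gives $\psi^s=\lambda_sz_v^s$ for a scalar $\lambda_s$.

If consecutive prefixes $s,s'$ differ at $u$, every feature changes by a multiple of $z_u^s$. So $(\lambda_{s'}-\lambda_s)z_v^s$ is a multiple of $z_u^s$, and (G3) gives $\lambda_{s'}=\lambda_s$. After subtracting a rescaling of $v$, we therefore have $\psi^s=0$ along the whole sequence of walls.

Suppose the output of some neuron has a nonzero coefficient in $\psi^s$, and choose such a neuron $u$ in the latest possible layer. Some step of the sequence flips $u$. That step changes $\psi^s$ by a nonzero multiple of $z_u^s$, contradicting (G1). So only the constant and the input coordinates can occur in $\psi^s$, and their coefficients vanish because $\psi^s=0$.

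By induction, $\delta\omega$ now vanishes on all hidden layers. Each coordinate of $\delta F^s$ is then a combination of features that vanishes for every sampled $s$. Every switching neuron has a wall, so the argument of the previous paragraph shows that the variation of the output parameters vanishes too.

Thus the skip Jacobian has nullity at most $N$ on some finite regular batch in $X$. By (G4) and Lemma B.1, $\operatorname{fdim}(\theta,X)\ge\Phi\ge B(r,a)$. Theorem 1(i) gives equality. ∎

*Proof of Theorem 2(ii).* We first discard one more null set. Let $S$ be a set of hidden neurons, and let $s$ be an assignment in which they are all off. The affine map $\zeta=(z_v^s)_{v\in S}:\mathbb R^{n_0}\to\mathbb R^S$ is the bias vector $b_S$ plus a map independent of $b_S$. If its linear part is not surjective, then $\zeta$ has a zero only when $b_S$ lies in a proper affine subspace. By Fubini's theorem, for almost every $\theta$ and all pairs $(S,s)$, the map $\zeta$ is surjective whenever it has a zero.

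Given $x_0$, let $S$ consist of the hidden neurons whose pre-activation vanishes at $x_0$. Let $s$ turn on exactly those whose pre-activation is positive there. Then $\zeta(x_0)=0$, so $\zeta$ is surjective. On a sufficiently small ball $X$ around $x_0$, the neurons outside $S$ have fixed status, and

$$z_S(x)=\zeta(x)+T\sigma(z_S(x))$$

for a matrix $T$ that is strictly triangular in the order of the layers.

For any sufficiently small $z^*\in\mathbb R^S$, we can solve $\zeta(x)=z^*-T\sigma(z^*)$ with $x\in X$. Triangularity then gives $z_S(x)=z^*$. So every choice of nonzero signs on $S$ occurs on an open subset of $X$. In particular, $S$ is the set of switching neurons, and every pattern is sampled.

If the profile is degenerate, the rank is $n_d=B(r,a)$ by Section 3.2. Otherwise the all-on pattern has no silent layer. For each $v\in S$, use walls in which all later switching neurons are on. Start with the all-on prefix, and turn each earlier switching neuron off and back on, one at a time. This verifies the crossing condition, and part (i) applies. ∎
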